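# Gradient Noise Makes the Clipped Straight Through Estimator Proper: A sharp learning-rate threshold for reaching true local minima in one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Straight Through Estimator (STE) gives a biased gradient, so training need not end at a minimum of the true loss. We show that sampling noise can remove this bias. We consider one-hidden-layer networks with binary activation and squared loss, trained on fresh samples. The input density is positive and the labels are noisy; apart from Lipschitz and decay conditions, both are arbitrary. The STE is clipped, and either the STE or the input is symmetric.

With a large enough constant learning rate, the filter norms grow like $t^{1/3}$ and the time-averaged squared gradient of the true loss vanishes. If the loss is smooth with nondegenerate stationary points, training converges almost surely to a true local minimum, and the averaged iterate has error $O_P(t^{-1/3})$. This holds from every initialization for a single-filter CNN whose second layer is fixed and nonzero, or is trained on labels satisfying a correlation condition. At any width, it holds on runs in which filters neither merge nor die and the second layer stays bounded.

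Each nondegenerate minimum has an explicit critical ratio of learning rate to batch size. Above it the minimum attracts, and below it convergence to the minimum has probability zero. In a Gaussian example, scale-invariant STEs, full-batch training and square-summable learning rates all miss the minimum, while the noisy clipped STE finds it almost surely.

## 1 Introduction

A binary activation has zero derivative almost everywhere. Such networks are therefore trained with the STE, which uses the derivative of another function in the backward pass (Bengio et al. (2013); Hubara et al. (2017)). The resulting vector is not the gradient of the loss. A basic question is whether following it nevertheless leads to a minimum.

The paper *Proper Straight Through Estimator* (PSTE below) raised this question for general inputs and misspecified labels, and proposed an answer based on symmetry. The loss is invariant under $w\to\lambda w$ for $\lambda>0$. The identity and Relu STEs share this invariance, while the clipped Relu (cRelu) STE breaks it, so its gradient might vanish at one of the scales that represent a minimum. PSTE conjectured that this makes the cRelu STE the most likely to converge, and exhibited such a scale for Gaussian input and a Relu teacher. However, one scale has to solve as many equations as $w$ has coordinates. We will see that arbitrarily small changes of that teacher destroy the solution.

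Broken symmetry helps in another way. A clipped STE sees only inputs within a distance of order $1/|w|$ of the decision boundary, so its relative bias is of that order. The mean of a symmetric STE shrinks a large $|w|$, whereas its noise enlarges $|w|$. Both effects change $|w|^2$ by order $1/|w|$ per step, and the learning rate decides which one wins. If the noise wins, the bias and the effective step size vanish together.

### 1.1 Main contribution

We work with one hidden layer, squared loss, fresh samples and the regularity conditions of Assumption 1. The positive results concern localized, balanced STEs (Sec. 2.2). These include the hard-tanh and sigmoid STEs, and also cRelu when the patches are symmetrically distributed.

1. **Convergence (Theorem 1).** A large constant learning rate for the filters drives training to stationarity for the true loss. For a smooth loss with nondegenerate stationary points, training converges to a local minimum. For the network of PSTE with a fixed nonzero second layer, no condition on the trajectory is needed. The same is true with a trained second layer under a condition on the labels. For general wide networks we exclude degenerating runs.
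2. **A sharp threshold (Theorem 2).** At any width, we compute the critical ratio of learning rate to batch size for each nondegenerate minimum.
3. **Both clipping and noise are needed (Theorem 3).** In a perturbation of the model of PSTE, removing either one prevents convergence to the minimum.

The usual advice to decrease the learning rate or enlarge the batch can thus be exactly what prevents convergence.

### 1.2 Related works

Yin et al. (2019) proved descent and convergence of the expected STE gradient for Gaussian input and realizable labels. Long et al. (2021) treated a classification model in which the loss can vanish. Jeong et al. (2025) gave sample complexity bounds for Gaussian input and a planted binary teacher with additive noise. Ying (2026) reduced identity-STE training with hinge loss to a convex latent problem. Eamaz (2026; 2027) obtained loss laws and exact fitting for wide rounded networks, and non-convergence for targets off the output grid. We know of no earlier theorem that takes STE training to a true local minimum for general inputs and misspecified labels.

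Several ingredients have precedents. Norm growth lowers the effective learning rate in differentiable scale-invariant networks (Arora et al. (2019)), and Kunin et al. (2020) describe it as a broken conservation law. There the gradient is unbiased and has no radial component, so the competition above does not arise. Windows that shrink on a prescribed schedule appear in Wassel & Sklansky (1972), in the thermal perceptron of Frean (1992), and in the smoothed estimator of Horowitz (1992). The cube-root rate is familiar from empirical minimization with threshold functions (Kim & Pollard (1990)). Kühn et al. (2026) describe a boundary-layer mechanism with exponent $1/3$ for softmax classification. We adapt ideas from stochastic approximation (Pemantle (1990); Polyak & Juditsky (1992); Benaïm (1999)) and give the arguments in full, because our effective steps are random and their variances are not summable.

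### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\Delta X_t=X_{t+1}-X_t$, and $\mathbb E_t$ for expectation given the history up to step $t$. A function is *rapidly decreasing* if it is $O((1+|Z|)^{-p})$ for every $p$. The positive constants $c,C$ may change from line to line. Constants in almost sure asymptotic statements may depend on the run.

## 2 Convergence of STEs in one-hidden-layer CNN with binary activation

### 2.1 Preliminaries

The input $Z\in\mathbb R^{m\times n}$, $n\ge2$, consists of patches $z_1,\dots,z_m$. Filter $a\in\{1,\dots,k\}$ reads a nonempty set $I_a$ of patches, and

$$y=\sum_{a=1}^k\sum_{i\in I_a}v_{ai}\,\sigma(z_i\cdot w_a),\qquad \sigma(u)=1_{\{u>0\}}.$$

PSTE considers $k=1$, while $m=1$ is a fully connected network. We call $v$ the *readout* and put $v_a=(v_{ai})_{i\in I_a}$, $s_a=|w_a|$ and $\theta_a=w_a/s_a$. With label $y^*$ and residual $\rho=y-y^*$, the population loss is

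$$L(x)=\tfrac12\mathbb E[\rho^2],\qquad x=(v,\theta_1,\dots,\theta_k).$$

Derivatives in $\theta_a$ are taken on the unit sphere. Let $\Omega$ be the set of $x$ such that $\theta_a\ne\pm\theta_b$ for any two filters that share a patch. Let $\Omega_0\subset\Omega$ be the subset on which every $v_a\neq0$.

**Assumption 1.** $Z$ has a density $P>0$, and $\operatorname{Var}(y^*|Z)\ge\sigma_0^2>0$. The functions $P_l(Z)=P(Z)\mathbb E[(y^*)^l|Z]$, $l=0,1,2$, are locally Lipschitz with rapidly decreasing gradients. For every $p\geq0$, $P(Z)\mathbb E[|y^*|^p|Z]$ is rapidly decreasing.

This covers Gaussian mixtures with any Lipschitz teacher and Gaussian label noise. If the teacher is noiseless, one can add the noise during training, which changes $L$ only by a constant. We call $L$ *smooth* if it is $C^\infty$ on $\Omega$. This holds, for example, if $P_0$ and $P_1$ are Schwartz functions.

### 2.2 Back-propagation and STE gradients

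Let $K=\mu'_{\rm STE}$ be the surrogate derivative. The STE gradient is

$$g_a=\rho\sum_{i\in I_a}v_{ai}K(z_i\cdot w_a)\,z_i .$$

**Algorithm 1.** Start at a step $t_0\ge1$ with nonzero filters. At each step draw $B$ fresh independent samples, denote batch means by a hat, and set

$$w_{a,t+1}=w_{a,t}-\eta\,\hat g_a,\qquad v_{ai,t+1}=v_{ai,t}-\gamma t^{-2/3}\,\widehat{\rho\,\sigma(z_i\cdot w_a)} .$$

Neither $\eta>0$ nor $K$ is scheduled. The readout has no scale symmetry and uses an ordinary decreasing step. We allow $\gamma=0$, a *frozen* readout, in which case $v$ is omitted from $x$. The filters stay nonzero almost surely, because the law of $\hat g_a$ has no atom outside $w_a^\perp$.

We call the STE *localized* if $K\ge0$ is rapidly decreasing and bounded away from zero on some interval $(0,u_0)$. Examples are cRelu, $K=1_{(0,r)}$, hard tanh, $K=1_{(-r,r)}$, and the sigmoid. Define

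$$\kappa_\pm=\int_0^\infty K(\pm u)\,du,\qquad \lambda_\pm=\int_0^\infty uK(\pm u)\,du,\qquad \omega_\pm=\int_0^\infty K(\pm u)^2du,$$

and $\kappa=\kappa_++\kappa_-$. We call the STE *balanced* if $\kappa_+=\kappa_-$, or if each $z_i$ has the same law as $-z_i$.

At large scale, only the two sides of each decision boundary matter. We write

$$\langle\phi\rangle^\pm_{ai}=\lim_{\tau\to0\pm}\int_{z_i\cdot\theta_a=\tau}\mathbb E[\phi|Z]\,P(Z)\,dZ,$$

with Lebesgue measure on the hyperplane. The radial drift and noise coefficients are

$$D_a=2\sum_{i\in I_a}v_{ai}\big(\lambda_+\langle\rho\rangle^+_{ai}-\lambda_-\langle\rho\rangle^-_{ai}\big),\qquad N_a=\sum_{i\in I_a}v_{ai}^2\big(\omega_+\langle\rho^2|z_i|^2\rangle^+_{ai}+\omega_-\langle\rho^2|z_i|^2\rangle^-_{ai}\big).$$

**Lemma 1.** *Suppose Assumption 1 holds and the STE is localized. Then $\nabla L$, $D_a$ and $N_a$ exist and are locally Lipschitz on $\Omega$. Uniformly on compact subsets of $\Omega$ and over all scales,*

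$$\mathbb E[g_a]=\frac{\kappa}{s_a}\nabla_{\theta_a}L+\frac{\kappa_+-\kappa_-}{2s_a}\sum_i v_{ai}^2\nabla_{\theta_a}\Pr(z_i\cdot\theta_a>0)+O(s_a^{-2}),\tag{1}$$

$$2\,\mathbb E[w_a\cdot g_a]=\frac{D_a}{s_a}+O(s_a^{-2}),\qquad \mathbb E|g_a|^2=\frac{N_a}{s_a}+O(s_a^{-2}),\tag{2}$$

$$\mathbb E|g_a|^p+\mathbb E|w_a\cdot g_a|^p\le\frac{C_p}{1+s_a}\quad(p\ge1),\qquad \mathbb E\,|g_a||g_b|\le\frac{C}{s_as_b}\quad(a\ne b),\tag{3}$$

$$\operatorname{Var}(\xi\cdot g_a)\ge\frac{c\,|\xi|^2|v_a|^2}{1+s_a}\quad(\xi\perp\theta_a).\tag{4}$$

For a balanced STE the second term of (1) vanishes, so the STE becomes proportional to the true gradient as $s_a\to\infty$. By (2) and (3), the scale evolves according to

$$\mathbb E_t\Delta s_a^2=\frac{\Gamma_a(x_t)}{s_a}+O(s_a^{-2}),\qquad \Gamma_a=\frac{\eta^2}{B}N_a-\eta D_a.\tag{5}$$

For even $K$ we have $D_a=2\lambda_+\sum_iv_{ai}^2\langle1\rangle^+_{ai}>0$ on $\Omega_0$, whatever the labels. Thus only the noise term can sustain the growth.

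### 2.3 Convergence to the true minimum

For $\nu>0$, let $\mathcal E_\nu$ be the event that, for all large $t$,

$$|v_t|\le\frac1\nu,\qquad \frac1t\sum_{u<t}|v_{a,u}|^2\ge\nu\ \text{ for all }a,\qquad |\theta_{a,t}\pm\theta_{b,t}|\ge\nu\ \text{ for distinct filters sharing a patch}.$$

**Theorem 1.** *Suppose Assumption 1 holds and the STE is localized and balanced. For each $\nu>0$ there is $\eta_0$ such that, if $\eta/B>\eta_0$, the following hold from every initialization, almost surely on $\mathcal E_\nu$.*

1. *$|w_{a,t}|\asymp t^{1/3}$ for all $a$, and $\frac1T\sum_{t<T}|\nabla L(x_t)|^2=O(T^{-1/3})$, omitting the finitely many steps outside $\Omega$.*
2. *If $L$ is smooth, then $L(x_t)$ converges and $\nabla L(x_t)\to0$. If also $x_t$ converges, the Hessian at its limit is positive semidefinite.*
3. *If $L$ is smooth and some limit point $x^*$ has nonsingular Hessian, then $x_t\to x^*$ and $x^*$ is a strict local minimum. On this event, $\frac1T\sum_{t<T}x_t-x^*=O_P(T^{-1/3})$.*

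*In each of the following cases, $\mathcal E_\nu$ has probability one for some $\nu$ independent of $\eta$, $B$ and the initial values of the trained parameters.*

* **(A)** *The readout is frozen, every $v_a\ne0$, and the sets $I_a$ are disjoint (for example, $k=1$).*
* **(B)** *$k=1$, the readout is trained, and the convex hull of the vectors $b(\theta)=(\mathbb E[y^*\sigma(z_i\cdot\theta)])_i$, $|\theta|=1$, does not contain $0$.*

The condition in (B) holds, for instance, when $\mathbb E[y^*|Z]>0$.

Equation (1) also explains unbalanced STEs. With a frozen readout, Theorems 1 and 2 hold for them, by the same proofs, with $L$ replaced by

$$L+\frac{\kappa_+-\kappa_-}{2\kappa}\sum_{a,i}v_{ai}^2\Pr(z_i\cdot\theta_a>0).$$

On asymmetric input, cRelu therefore adds an explicit penalty on firing rates.

### 2.4 The critical learning rate

Label noise gives $N_a>0$ on $\Omega_0$. There we define

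$$\eta_c(x)=\max_a\frac{D_a(x)}{N_a(x)}.$$

**Theorem 2.** *Suppose Assumption 1 holds and the STE is localized and balanced.*

1. *From any initialization, the probability that $x_t$ converges to some $x^*\in\Omega_0$ with $\eta/B<\eta_c(x^*)$ is zero.*
2. *Let $L$ be smooth, let $x^*\in\Omega_0$ be a local minimum with nonsingular Hessian, and let $\eta/B>\eta_c(x^*)$. There is a neighborhood $U$ of $x^*$ such that a run started at step $t_0$ in $U$, with $|w_a|=t_0^{1/3}$, converges to $x^*$ with probability $1-O(t_0^{-1/3})$.*
3. *In case (A), Theorem 1 holds with $\eta_0=\max_\Omega\eta_c$.*

The proofs are in Appendix A.

## 3 One-hidden-layer CNN with Gaussian input

In this section the entries of $Z$ are independent standard normal variables.

### 3.1 Explicit thresholds

For hard tanh, $\lambda_\pm=r^2/2$ and $\omega_\pm=r$. Since $\langle|z_i|^2\rangle^\pm_{ai}=(n-1)\langle1\rangle^\pm_{ai}$, at every width

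$$\eta_c(x)\le\frac{r}{2\sigma_0^2(n-1)}.$$

The required learning rate is therefore small in high dimension.

Now take one unit with frozen $v=1$ and labels in $\{0,1\}$ satisfying Assumption 1, so that $2L$ is the classification error. The values of $\rho^2$ on the two sides of the boundary sum to one. Hence

$$\eta_c\equiv\frac r{n-1},$$

whatever the labels. If $L$ is smooth with nondegenerate stationary points, Theorem 2 gives a zero–one law from every initialization. For $\eta/B>r/(n-1)$, the direction converges almost surely to a local minimum of the classification error. For $\eta/B<r/(n-1)$, it almost surely has no limit.

### 3.2 Labels generated by a perturbed Relu network

Let $k=1$, with the filter reading all $m\ge2$ patches, and let $0<\varepsilon<1/3$. The labels are

$$y^*=\sum_{i=1}^m\big(\max(Z_{i1},0)+\varepsilon Z_{i1}^2Z_{i2}\big)+\text{independent standard normal noise}.$$

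At $\varepsilon=0$ this is a teacher of the type studied in PSTE, with label noise. Write $e_1,e_2$ for the first two coordinate vectors.

**Theorem 3.** *The loss has exactly one local minimum, $x^*=(\sqrt{2/\pi}\,\mathbf 1_m,e_1)$, and it is global. For any localized STE, Algorithm 1 with $\gamma>0$ and large enough $\eta/B$ converges to $x^*$ almost surely from every initialization.*

*Replace $\eta$ by any bounded deterministic sequence $\eta_t>0$ with $\sum\eta_t=\infty$. Whatever step sizes the readout uses, $\Pr(x_t\to x^*)=0$ in each of these cases:*

1. *the identity or Relu STE, with any batch size or with expected gradients;*
2. *a localized STE with expected gradients, as in PSTE;*
3. *a localized STE with any batch size and $\sum\eta_t^2<\infty$.*

### 3.3 The exponent 1/3

**Proposition 1.** *Take one unit with frozen $v=1$ and labels*

$$y^*=\max(Z_1,0)+(h-|Z_1|)_+Z_2+\text{independent standard normal noise}.$$

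*For any estimator based on $T$ samples, there is $h\in\{0,T^{-1/3}\}$ for which the estimate is at distance at least $cT^{-1/3}$ from every local minimum with probability at least $1/3$.*

These distributions satisfy Assumption 1 with common constants. Theorem 1 attains the exponent $1/3$ for a fixed distribution, and no method attains a better exponent uniformly over such a class. The proofs for this section are in Appendix B.

## 4 Summary

Clipping turns the norm of a filter into an inverse window width, and gradient noise narrows that window. In the setting of Theorem 1 this leads to the true local minimum that PSTE sought, without Gaussian inputs or realizable labels. The rates are asymptotic. We have not treated merging or dying filters, the borderline case $\eta/B=\eta_c$, other losses, or deeper networks.

## A Derivation of Sec. 2

We use four standard facts. Let $M$ be a martingale starting at zero. For (M1)–(M3) see Hall & Heyde (1980, Ch. 2); (M4) is due to Robbins & Siegmund (1971).

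- **(M1)** If $b_t\uparrow\infty$, then $M_T=o(b_T)$ almost surely on $\{\sum\mathbb E_t|\Delta M_t|^2/b_{t+1}^2<\infty\}$.
- **(M2)** $\Pr(\sup_t|M_t|/t\ge\delta)\le C\delta^{-2}\sum\mathbb E|\Delta M_t|^2/t^2$.
- **(M3)** $\mathbb E\max_t|M_t|^4\le C\,\mathbb E(\sum\mathbb E_t|\Delta M_t|^2)^2+C\sum\mathbb E|\Delta M_t|^4$.
- **(M4)** If nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+a_t)X_t-Y_t+a_t$ with $\sum a_t<\infty$, then almost surely $X_t$ converges and $\sum Y_t<\infty$.

The *martingale part* of a sequence $X_t$ is $\sum_{t<T}(\Delta X_t-\mathbb E_t\Delta X_t)$. We write $\Pi_a$ for the projection onto $\theta_a^\perp$.

### A.1 Proof of Lemma 1

**Slices.** Let $\phi$ be $\rho^l$, $l\le2$, times a polynomial in $Z$. Let $F(\tau)$ be the slice integral that defines $\langle\phi\rangle^\pm_{ai}$. Its integrand is a finite sum of terms $\psi(Z)$ times a product of unit outputs, where $\psi$ and $\nabla\psi$ are rapidly decreasing. In particular $F$ is bounded.

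Parametrize the slice by translating the hyperplane $z_i\cdot\theta_a=0$ by $\tau\theta_a$ in patch $i$, with $|\tau|\le1$. Then $\psi$ changes by at most $|\tau|$ times a rapidly decreasing function. Unit $(a,i)$ depends only on the sign of $\tau$, and units on other patches do not change. A unit $(b,i)$ with $b\neq a$ changes only where $|z_i\cdot\theta_b|\le|\tau|$. As $\theta_b\neq\pm\theta_a$, this is a slab of width $O(|\tau|)$ in the hyperplane. Therefore

$$|F(\tau)-\langle\phi\rangle^\pm_{ai}|\le C|\tau|\qquad(\pm\tau>0),$$

where $|\tau|>1$ is covered by boundedness. Using a small rotation in place of the translation shows in the same way that $\langle\phi\rangle^\pm_{ai}$ is locally Lipschitz on $\Omega$. For rapidly decreasing $J$, the substitution $u=s_a\tau$ gives

$$\mathbb E[\phi\,J(z_i\cdot w_a)]=\frac1{s_a}\Big(\langle\phi\rangle^+_{ai}\int_0^\infty J+\langle\phi\rangle^-_{ai}\int_{-\infty}^0J\Big)+O(s_a^{-2}).\tag{6}$$

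**Moments.** The same substitution bounds $\mathbb E[(1+|y^*|+|Z|)^p|J(z_i\cdot w_a)|]$ by $C/(1+s_a)$. On $\Omega$, two distinct units $(a,i),(b,j)$ have linearly independent normals in $\mathbb R^{mn}$. With one factor $K$ for each of them, the bound becomes $C/(s_as_b)$. This proves (3) and shows that cross terms in $\mathbb E|g_a|^2$ are $O(s_a^{-2})$. Equation (2) now follows from (6) with $J(u)=uK(u)$ and $J=K^2$.

**The true gradient.** Apart from a constant, $L$ is a polynomial in $v$ whose coefficients are integrals of $P_0$ or $P_1$ over one half-space, or over the intersection of two with independent normals. Locally, a linear change of variables depending smoothly on $\theta$ fixes each domain. So we may differentiate, to all orders if $P_0,P_1$ are Schwartz functions. By the divergence theorem, each boundary contributes $z_i$ times the jump of the integrand. The jump of $\rho^2/2$ is $v_{ai}$ times the mean of the two values of $\rho$. Hence

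$$\nabla_{\theta_a}L=\tfrac12\sum_iv_{ai}\big(\langle\rho z_i\rangle^+_{ai}+\langle\rho z_i\rangle^-_{ai}\big),\qquad \langle\rho z_i\rangle^+_{ai}-\langle\rho z_i\rangle^-_{ai}=v_{ai}\nabla_{\theta_a}\Pr(z_i\cdot\theta_a>0).$$

Together with (6) for $J=K$, this proves (1) and the Lipschitz property of $\nabla L$.

**The variance.** Conditioning on $Z$ gives

$$\operatorname{Var}(\xi\cdot g_a)\ge\sigma_0^2\,\mathbb E\Big(\sum_iv_{ai}K(z_i\cdot w_a)\,\xi\cdot z_i\Big)^2.$$

Restrict the integral to $\{|z_j\cdot\theta_a|\le1,\ |\Pi_az_j|\le1\text{ for all }j\}$ and replace $P$ there by a positive constant lower bound. Cross terms cancel under $\Pi_az_i\to-\Pi_az_i$. What remains is at least $c|\xi|^2|v_a|^2\int_0^1K(s_a\tau)^2d\tau$, which gives (4). ∎

### A.2 Growth of the scales

Fix a compact set $\mathcal K\subset\Omega$ and put $q_a=(1+s_a^2)^{3/2}$.

**Lemma 2.** *When $x_t\in\mathcal K$,*

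$$\mathbb E_t\Delta q_a=\tfrac32\Gamma_a(x_t)+O\big((1+s_a)^{-1}\big),\qquad \mathbb E_t(\Delta q_a)^2\le C(1+s_a),\tag{7}$$

$$\mathbb E_t\Delta q_a\ge c_1\eta^2|v_a|^2/B-C_1\eta,\tag{8}$$

*with $c_1,C_1>0$ independent of $\eta,B$. Almost surely on the event that $x_t\in\mathcal K$ for all large $t$,*

$$q_{a,T}=\sum_{t<T}\mathbb E_t\Delta q_a+o(T).\tag{9}$$

*Equation (9) also holds for $\max(q_a,Q)$, for any constant $Q$.*

*Proof.* Put $d=\Delta s_a^2=-2\eta\,w_a\cdot\hat g_a+\eta^2|\hat g_a|^2$. By (3) and Jensen's inequality, $\mathbb E_t|d|^p\le C_p/(1+s_a)$. For $z\ge-1$ we have $0\le(1+z)^{3/2}-1-\frac32z\le\frac12z^2$. Thus

$$0\le\Delta q_a-\tfrac32(1+s_a^2)^{1/2}d\le\tfrac12(1+s_a^2)^{-1/2}d^2 .$$

With (5), this gives (7). The left inequality gives (8), using (3), (4) and $\mathbb E_t|\hat g_a|^2\ge\operatorname{Var}(\xi\cdot g_a)/B$ for a unit $\xi\perp\theta_a$.

Since $d$ has bounded conditional moments, (M1) gives $s_{a,t}^2=O(t)$. Then $\mathbb E_t(\Delta q_a)^2=O(t^{1/2})$, and (M1) with $b_t=t$ gives (9). Taking a maximum with $Q$ does not enlarge increments. ∎

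**Lemma 3.** *Let $\mathcal K\subset\Omega_0$ be compact and $S,R>0$. There is $c>0$ such that, whenever $x_t\in\mathcal K$ and $s_{a,t}\le S$, with conditional probability at least $c$*

$$|\Pi_aw_{a,t+1}|\ge R\,(1+|\theta_{a,t}\cdot w_{a,t+1}|).$$

*Proof.* Choose $i$ maximizing $|v_{ai}|$. For a large $R'$, consider the following event for the first sample of the batch:

$$0<z_i\cdot\theta_a<\min(1,u_0/S),\qquad R'\le|\Pi_az_i|\le R'+1,\qquad |z_j|\le1\ (j\ne i),\qquad|\rho|\ge\sigma_0/2.$$

The conditions on $Z$ have probability bounded below, because $P$ is positive and continuous. Given such a $Z$, we have $\mathbb E[\rho^2|Z]\geq\sigma_0^2$ and $\mathbb E[\rho^4|Z]\le C$. The Paley–Zygmund inequality therefore bounds the probability of the last condition from below.

On this event $|\Pi_ag_a|\ge(cR'-C)|\rho|$ and $|\theta_a\cdot g_a|\le C|\rho|$, with constants independent of $R'$. By Markov's inequality, the other samples contribute a bounded vector with probability at least $1/2$. Taking $R'$ large proves the claim. ∎

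### A.3 Convergence of the directions

Fix a compact $\mathcal K\subset\Omega$ and $\epsilon>0$. Call step $t$ *good* if $x_t\in\mathcal K$ and $\epsilon t\le s_{a,t}^3\le t/\epsilon$ for all $a$.

**Proposition 2.** *For a localized, balanced STE and any $\eta,B$, items 1–3 of Theorem 1 hold almost surely on the event that all large $t$ are good.*

*Proof.* Extend $L$ by scale invariance to a Euclidean neighborhood of $\mathcal K$, and multiply it by a smooth cutoff equal to one near $\mathcal K$. Taylor estimates then hold for steps of any size. Put $L_t=L(x_t)$ and $G_t=\nabla L(x_t)$. Let $A_t$ be the diagonal matrix with entries $\gamma t^{-2/3}$ on the readout, if it is trained, and $\eta\kappa/s_a^2$ on filter $a$.

For every step,

$$|\Delta\theta_a|\le2|\Delta w_a|/s_a,\qquad|\Delta\theta_a-\Pi_a\Delta w_a/s_a|\le C|\Delta w_a|^2/s_a^2.$$

At good steps, (1) and (3) thus give

$$\mathbb E_t\Delta x_t=-A_tG_t+O(1/t),\qquad \mathbb E_t|\Delta x_t|^p=O(t^{-(p+1)/3})\quad(p\ge1),\tag{10}$$

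$$\mathbb E_t\Delta L_t\le-ct^{-2/3}|G_t|^2+C/t,\qquad \mathbb E_t(\Delta L_t)^2\le C\big(|G_t|^2/t+t^{-5/3}\big).\tag{11}$$

These constants are deterministic.

**Step 1: the gradient bound.** Let $S_T=\sum_{t<T}|G_t|^2$. Multiply the first inequality of (11) by $t^{2/3}$ and sum by parts. Since $L_t$ is bounded,

$$cS_T\le O(T^{2/3})+M_T,\qquad M_T=\sum_{t<T}t^{2/3}(\Delta L_t-\mathbb E_t\Delta L_t).$$

The conditional variances are at most $C(t^{1/3}|G_t|^2+t^{-1/3})$. As $G_t$ is bounded, (M1) gives $M_T=o(T^{3/4})$. So $S_T=O(T^{3/4})$ and $\sum|G_t|^2/t<\infty$. Now (M1) applies with $b_t=t^{2/3}$. With another summation by parts, we obtain

$$S_T=O(T^{2/3}),\qquad\sum_{t<T}t^{-2/3}|G_t|^2=O(\log T).\tag{12}$$

This proves item 1. From now on $L$ is smooth.

**Step 2: the gradient tends to zero.** The window $W_j=[j^3,(j+1)^3]$ contains order $j^2$ steps. Consider the martingale parts of $x_t$ and $L_t$ accumulated over the good steps of $W_j$. By (10) and (M3), their maxima have fourth moments $O(j^{-2})$, so they tend to zero almost surely. Hence, uniformly for $t\le t'$ in $W_j$,

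$$|x_{t'}-x_t|\le C\frac{t'-t}{j^2}+o(1),\qquad L_{t'}-L_t\le-\frac c{j^2}\sum_{t\le u<t'}|G_u|^2+o(1).\tag{13}$$

Put $\ell_j=L_{j^3}$, so that $\ell_{j+1}\le\ell_j+o(1)$. If $|G_t|\ge\delta$ somewhere in a late window, then $|G_u|\ge\delta/2$ on a fixed fraction of it. So for every $\delta>0$ there is $\delta'>0$ such that, for large $j$,

$$\max_{t\in W_j}|G_t|\ge\delta\quad\Longrightarrow\quad\ell_{j+1}\le\ell_j-\delta'.\tag{14}$$

Suppose $\liminf\ell_j<\limsup\ell_j$. By Sard's theorem, the critical values attained on $\mathcal K$ form a compact null set. Choose a closed interval of positive length, strictly between the two limits, that avoids this set. The gradient is bounded away from zero on its preimage in $\mathcal K$, so eventually $\ell_j$ decreases whenever it lies in the interval. Upward steps are $o(1)$, so $\ell_j$ cannot cross the interval upward infinitely often, a contradiction.

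Thus $\ell_j$ converges. By (14) $G_t\to0$, and by (13) $L_t$ converges and $\Delta x_t\to0$. The limit points of $x_t$ therefore form a connected set of stationary points. If one of them has nonsingular Hessian, it is isolated, and $x_t$ converges to it.

**Step 3: strict saddles are avoided.** Suppose $x_t\to x^*$. By (7) and (9), $s_a^3/t\to\frac32\Gamma_a(x^*)$. This limit is positive because late steps are good. Hence $v_a^*\ne0$, and $t^{2/3}A_t$ tends to a positive diagonal matrix $A$.

Let $H$ be the Euclidean Hessian at $x^*$. By scale invariance and stationarity, $H$ vanishes on the radial directions and equals the intrinsic Hessian on the tangent space.

Suppose $H$ has a negative eigenvalue. Since $AH$ is similar to $A^{1/2}HA^{1/2}$, there is $\xi\neq0$ with $AH\xi=-\alpha\xi$ and $\alpha>0$. The vector $\chi=H\xi=-\alpha A^{-1}\xi$ is tangent. It has a nonzero filter component $\chi_a$, because $\xi\cdot H\xi<0$ and $L$ is convex in $v$.

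Put $\zeta_t=\xi\cdot G_t$. Taylor's formula and (10) give

$$\mathbb E_t\Delta\zeta_t=t^{-2/3}\big(\alpha\zeta_t+o(1)|G_t|\big)+O(1/t),$$

$$\Delta\zeta_t=-\eta\sum_a\frac{(\Pi_a\chi_a)\cdot\hat g_a}{s_a}+o(t^{-1/2})\quad\text{in conditional }L^2.$$

By (4), one summand has variance at least $c/t$. By (3), covariances between summands are $O(t^{-4/3})$. Since $\zeta_t\to0$, for large $t$

$$\mathbb E_t\Delta(\zeta_t^2)\ge c/t-o(1)\,t^{-2/3}|G_t|^2.$$

The martingale part of the matrix $G_tG_t^T$ has conditional variances $O(1/t)$, so it is $o(\log T)$ by (M1). This controls $\zeta_t^2$ for all $\xi$ at once, so $\xi$ may depend on the run; it is held fixed inside $\mathbb E_t$. Summing and using (12) gives $\zeta_T^2\ge c\log T-o(\log T)$, which contradicts $\zeta_T\to0$.

**Step 4: averaging.** Let $x_t\to x^*$ with nonsingular intrinsic Hessian, and put $d_t=x_t-x^*$. Eventually $|d_t|\le C|G_t|$, so $\sum_{t<T}|d_t|^2=O(T^{2/3})$. Also $G_t=Hd_t+O(|d_t|^2)$, and the radial component of $d_t$ is $O(|d_t|^2)$. It therefore suffices to prove $\sum_{t<T}G_t=O_P(T^{2/3})$. By (10),

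$$G_t=-A_t^{-1}\Delta x_t+A_t^{-1}(\Delta x_t-\mathbb E_t\Delta x_t)+O(t^{-1/3}).$$

The last terms sum to $O(T^{2/3})$. The middle terms, summed over good steps, form a martingale with second moment $O(T^{4/3})$.

For the first terms, $|\Delta s_a^2|$ has conditional first and second moments $O(t^{-1/3})$. So (M1) gives $\sum_{t<T}\|\Delta A_t^{-1}\|=O(T^{2/3})$. Summation by parts now bounds their sum by $O(T^{2/3})$. ∎

### A.4 Proof of Theorem 1

On $\mathcal E_\nu$ the iterates eventually lie in a compact subset of $\Omega$ determined by $\nu$. Set $\eta_0=C_1/(c_1\nu)$. Equations (8) and (9) give $\liminf q_{a,T}/T>0$, while (7) and (9) give $\limsup q_{a,T}/T<\infty$. So all large steps are good for some rational $\epsilon$, and Proposition 2 applies.

Case (A) is immediate. In case (B), put $\gamma_t=\gamma t^{-2/3}$. Then

$$\mathbb E_t\Delta v_t=\gamma_t\big(b(\theta_t)-\Sigma(\theta_t)v_t\big),$$

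where $\Sigma$ is the second moment matrix of the unit outputs. Each unit fires alone with probability bounded below, so $c_0I\preceq\Sigma\preceq mI$ for some $c_0>0$.

Let $R=\max|b|/c_0$ and $X_t=(|v_t|-R)_+^2$. This squared distance to a ball has a 2-Lipschitz gradient, and $\mathbb E_t|\Delta v_t|^2\le C\gamma_t^2(1+X_t)$. Hence

$$\mathbb E_t\Delta X_t\le-2c_0\gamma_tX_t+C\gamma_t^2(1+X_t).$$

By (M4), $X_t\to0$, so $\limsup|v_t|\le R$.

Summation by parts gives $\sum_{t<T}\gamma_t^{-1}\Delta v_t=O(T^{2/3})$. With (M1), this yields $\frac1T\sum_{t<T}(b(\theta_t)-\Sigma(\theta_t)v_t)\to0$. By the hypothesis in (B), there is a unit vector $u$ with $u\cdot b(\theta)\ge\beta>0$ for all $\theta$. Therefore $\liminf\frac1T\sum_{t<T}|v_t|^2\ge\beta^2/m^2$. Any $\nu<\min(1/R,\beta^2/m^2)$ works. ∎

### A.5 Proof of Theorem 2

**Item 1.** Suppose $x_t\to x^*\in\Omega_0$. If $s_{a,t}\le S$ infinitely often, Lemma 3 with $R=1$ and the conditional Borel–Cantelli lemma show that $\theta_a$ turns by at least $\pi/4$ infinitely often. So $s_{a,t}\to\infty$. Equations (7) and (9) then give $q_{a,T}/T\to\frac32\Gamma_a(x^*)$, which forces $\Gamma_a(x^*)\ge0$ for all $a$. This means $\eta/B\ge\eta_c(x^*)$. Countably many choices of $S$ and $\mathcal K$ cover all possible limits.

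**Item 2.** Choose a closed ball $\mathcal K\subset\Omega_0$ around $x^*$ on which every $\Gamma_a>0$, and in which $x^*$ is the only stationary point and the unique minimizer. Choose $\delta>0$ with $L>L(x^*)+2\delta$ on its boundary. Put

$$U=\{x\in\mathcal K:L<L(x^*)+\delta\},\qquad\mathcal K'=\{x\in\mathcal K:L\le L(x^*)+2\delta\}.$$

Let $c_2=\min(1,\min_{a,\mathcal K}\Gamma_a)$, $C_2=\max(1,2\max_{a,\mathcal K}\Gamma_a)$ and $\epsilon=\min(c_2/2,1/(2C_2))$. Stop at the first step that is not good or has $x_t\notin\mathcal K'$. For large $t_0$ we bound the three ways of stopping.

*A scale leaves its range.* Before stopping, $c_2\le\mathbb E_t\Delta q_a\le C_2$. So the martingale part of $q_a$ must exceed $c_2t/4$ in absolute value. By (7) and (M2), this has probability $O(\sum_{t\ge t_0}t^{-5/3})$.

*A step jumps from $\mathcal K'$ out of $\mathcal K$.* Its length is bounded below. By (10) with $p=3$, the probability is $O(\sum_{t\ge t_0}t^{-4/3})$.

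*The run enters $\mathcal K\setminus\mathcal K'$.* Put $V_t=(L_t-L(x^*)-\delta)_+$. Where $V_t>0$, the gradient is bounded away from zero, so (11) gives $\mathbb E_t\Delta L_t\le-ct^{-2/3}$. Taylor's formula and (10) give

$$\mathbb E_t\Delta(V_t^3)\le-ct^{-2/3}V_t^2+CV_t/t+Ct^{-4/3}\le C't^{-4/3}.$$

Since $V_{t_0}=0$, optional stopping bounds the probability of reaching $V_t\ge\delta$ by $O(t_0^{-1/3})$.

If the run never stops, Proposition 2 gives $x_t\to x^*$.

**Item 3.** Here $\Omega=\Omega_0$ is compact and every $\Gamma_a\ge c>0$. By (7), there is $Q$ such that $\mathbb E_t\Delta q_a\ge c$ whenever $q_a\ge Q$. Put $\tilde q_a=\max(q_a,Q)$.

If $q_a\ge Q$, then $\Delta\tilde q_a\ge\Delta q_a$. Otherwise $\Delta\tilde q_a\ge0$, and by Lemma 3 it is at least one with probability bounded below. So $\mathbb E_t\Delta\tilde q_a\ge c'>0$ in every state. Lemma 2 gives $s_{a,t}^3\asymp t$, and Proposition 2 applies. ∎

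## B Derivation of Sec. 3

Here $k=1$, and $\theta_1,\theta_2$ denote coordinates of the single direction $\theta$.

### B.1 Proof of Theorem 3

**Stationary points.** Given $z_i\cdot\theta=\tau$, the mean of $Z_{i1}^2Z_{i2}$ is $\theta_1^2\theta_2(\tau^3-3\tau)+\theta_2\tau$. Also $\mathbb E[\max(Z_{i1},0)\sigma(z_i\cdot\theta)]=(1+\theta_1)/(2\sqrt{2\pi})$, as computed in PSTE. Therefore

$$L=\tfrac18v^T(I+\mathbf 1\mathbf 1^T)v-v\cdot b(\theta)+\text{const},\qquad b(\theta)=\frac{m+f(\theta)}{2\sqrt{2\pi}}\mathbf 1,\qquad f=\theta_1+2\varepsilon\theta_2(1-\theta_1^2).$$

Write $\theta=(\cos\varphi,u\sin\varphi)$ with $|u|=1$. For $0<\varphi<\pi$,

$$\partial_\varphi f=-\sin\varphi\,(1-3\varepsilon u_1\sin2\varphi)<0.$$

So $|f|\le1$, and the only stationary points of $f$ are $\pm e_1$, with Hessians $\mp I$.

The optimal readout is $\sqrt{2/\pi}\,\frac{m+f}{m+1}\mathbf 1$, which has positive entries, and the optimized loss decreases in $f$. Hence $L$ has two stationary points: the nondegenerate global minimum $x^*$ and a nondegenerate saddle at $-e_1$. Condition (B) holds because $m+f\ge1$, and every localized STE is balanced for this input. Theorem 1 gives the convergence statement.

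**The bias.** At $\theta=e_1$, only the perturbation correlates with $Z_{i2}$. Thus

$$e_2\cdot\mathbb E[g]=-\varepsilon\,(\mathbf 1\cdot v)\,\beta(s),\qquad\beta(s)=\mathbb E[Z_{11}^2K(sZ_{11})].$$

Moreover, $\mathbb E[g]$ is continuous at $x^*$ uniformly in $s$. To see this, rotate every patch by a rotation near the identity that takes $e_1$ to $\theta$. The factors $K$ and $\sigma$ then do not depend on $\theta$. They are bounded, so dominated convergence applies.

Suppose $x_t\to x^*$ and $\liminf\beta(s_t)>0$. Put $\Lambda_T=\sum_{t<T}\eta_t$. Since $\sum\eta_t^2/\Lambda_{t+1}^2<\infty$, (M1) gives

$$w_T=-\sum_{t<T}\eta_t\mathbb E_t[g]+o(\Lambda_T).$$

Eventually $e_2\cdot w_T\ge c\Lambda_T$ and $|w_T|\le C\Lambda_T$, which contradicts $\theta_T\to e_1$. In case 1, $\beta$ is a positive constant, so that case is proved.

**Bounded scale in cases 2 and 3.** For a localized STE, $\beta$ is bounded away from zero on each interval $(0,S]$. It remains to show that $s_t$ is bounded when $x_t\to x^*$.

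At $x^*$, the other patches contribute zero mean to the residual. So $\langle\rho\rangle_i^-=0$ and $\langle\rho\rangle_i^+=v_i/\sqrt{2\pi}$. Hence $D\geq c>0$ on a compact neighborhood $\mathcal K$ of $x^*$. There, for large $s$,

$$\mathbb E_t\Delta s^2\le-c\eta_t/s+\eta_t^2\,\mathbb E_t|\hat g|^2.$$

The last expectation is $O(s^{-2})$ in case 2. In case 3 it is $O(1/s)$, and $\eta_t\to0$. In both cases there is $S$ such that the drift is nonpositive for $s\ge S$ and large $t$.

In case 2 the increments equal their conditional means and are bounded, so $s_t$ is bounded. In case 3, $X_t=(s_t^2-S^2)_+^2$ satisfies

$$\mathbb E_t\Delta X_t\le\mathbb E_t(\Delta s^2)^2\le C\eta_t^2 .$$

Apply (M4) from each large starting time, stopping on exit from $\mathcal K$. It follows that $s_t$ is almost surely bounded on the event of convergence. ∎

### B.2 Proof of Proposition 1

For $h=0$, the only local minimum is $e_1$. For general $h$, the gradient formula of A.1 gives $|\nabla L(e_1)|=h/\sqrt{2\pi}$. The constants in Assumption 1, and hence the Lipschitz constant of $\nabla L$, are uniform over $h\in[0,1]$. So every stationary point is at distance at least $c'h$ from $e_1$.

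For $h=T^{-1/3}$, the Kullback–Leibler divergence between the two laws of $T$ samples is

$$\frac T2\,\mathbb E\big[(h-|Z_1|)_+^2\big]\le\frac{Th^3}{3\sqrt{2\pi}}=\frac1{3\sqrt{2\pi}}.$$

By Pinsker's inequality, their total variation distance is below $1/3$. An estimator within $c'h/3$ of a local minimum with probability above $2/3$ under both laws would distinguish them with total error below $2/3$, which is impossible. ∎
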